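# Relaxed CQ Iterative Algorithms with Two Dual Variables: Finite Convergence under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhao and Hou proved weak convergence of a relaxed CQ algorithm with one dual variable for the split feasibility problem in Hilbert spaces. We give the second constraint a dual variable too. Under their assumptions on the problem, the resulting family, which contains their method, converges weakly on a larger and sharp parameter range. Under Slater's condition it converges linearly. If, moreover, both dual weights are positive, the parameters satisfy two explicit bounds, and the constraint functions are continuously differentiable, it stops at an exact solution after finitely many half-space projections. For Lipschitz gradients we prove a dimension-free iteration bound, which is quadratic in the Slater condition number up to a logarithm. Nonsmooth constraints are covered when the gradient step sizes tend to zero and the half-spaces are refined by a finite inner loop. The original method need not terminate, even for affine constraints satisfying Slater's condition.

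**Keywords:** split feasibility problem; relaxed CQ algorithm; dual variable; finite convergence; Hilbert space

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem (SFP) of Censor and Elfving [2] asks for a point of
$$\Phi=\{u\in C: Au\in Q\}.$$
Byrne's CQ algorithm [3] solves it with projections onto $C$ and $Q$. These can be expensive for level sets
$$C=\{x:c(x)\le0\},\qquad Q=\{w:q(w)\le0\}$$
of convex functions. Yang [4] and Xu [5] therefore project onto the half-spaces
$$C_n=\{x:c(u_n)+\langle\xi_n,x-u_n\rangle\le0\},\qquad Q_n=\{w:q(Au_n)+\langle\eta_n,w-Au_n\rangle\le0\},$$
where $\xi_n\in\partial c(u_n)$ and $\eta_n\in\partial q(Au_n)$. Wang, Zhao and Hou [1] added a dual variable:
$$\begin{cases}t_n=u_n-\mu_nA^*(I-P_{Q_n})Au_n,\\ e_{n+1}=(I-P_{C_n})(t_n+(1-\lambda)e_n),\\ u_{n+1}=t_n-\lambda e_{n+1}.\end{cases}\tag{1}$$
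Their Theorem 1 gives weak convergence to a solution when $0<\lambda\le1$ and $0<\liminf\mu_n\le\limsup\mu_n<2/\|A\|^2$. For CQ-type methods, linear rates are known under regularity conditions [6].

Finite convergence has been obtained along two other lines. The first enlarges subgradient steps by a prescribed sequence of shifts or overrelaxations [7–9], or uses perceptron steps of prescribed length [10]. These methods need no smoothness, but they rely on that external sequence. The second line, which is closest to ours, uses constant parameters and exact projections in Euclidean space. Spingarn [11] treated linear inequalities. Bauschke, Dao, Noll and Phan [12] treated the Douglas–Rachford method under Slater's condition for an affine subspace and a locally polyhedral set, and for a hyperplane and an epigraph; see also [13]. Liu, Lu and Ge [14] recently proved finite identification for the primal-dual hybrid gradient method in linear programming, using generating functions.

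We add to Equation (1) a dual variable of weight $\nu\ge0$ for $Q$, and put $\kappa=\lambda+\nu\|A\|^2$. In arbitrary Hilbert spaces we prove the following.

- Weak convergence holds for $\kappa<4/3$, and this constant is sharp. Under Slater's condition the convergence is linear (Theorems 1 and 2).
- Under Slater's condition, with $\nu>0$, $\kappa<1$ and $\sup\mu_n<1/\|A\|^2$, the algorithm terminates at a solution if $c$ and $q$ are continuously differentiable. It uses only the unshifted half-spaces $C_n,Q_n$, and its parameters may be constant. For nonsmooth $c,q$ the same holds when $\mu_n\to0$ and the half-spaces are refined (Theorem 3 and Corollary 1).
- In the differentiable case with Lipschitz gradients, we bound the number of iterations (Theorem 4).

Theorems 3 and 4 are the main contribution. We know of no earlier finite convergence theorem for a relaxed CQ method with constant parameters and unshifted half-spaces. The recursion itself is the primal-dual fixed point scheme of Chen, Huang and Zhang [15], applied to both constraints with moving sets. The constant $4/3$ was found for that scheme, with fixed functions, by Li and Yan [16].

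Section 2 collects the tools. Sections 3, 4 and 5 treat weak, strong and finite convergence. Section 6 gives examples that delimit the hypotheses.

## 2. Preliminaries

As in [1], we assume that $\Phi\ne\emptyset$, that $c$ and $q$ are real-valued, convex and lower semicontinuous, and that their subdifferentials are nonempty and bounded on bounded sets.

For a nonempty closed convex set $E$, we have $\langle x-P_Ex,y-P_Ex\rangle\le0$ for all $y\in E$. In particular, if $E$ contains the closed ball of center $\bar x$ and radius $r$, then
$$\langle x-P_Ex,P_Ex-\bar x\rangle\ge r\|x-P_Ex\|.\tag{2}$$

**Definition 1.** *Slater's condition holds if there are $\bar u\in H_1$ and $\sigma>0$ with $c(\bar u)\le-\sigma$ and $q(A\bar u)\le-\sigma$.*

**Lemma 1** (Robinson [17]). *If $\varphi$ is convex and $\varphi(\bar x)\le-\sigma<0$, then*
$$\operatorname{dist}(x,\{\varphi\le0\})\le\sigma^{-1}\|x-\bar x\|\max\{\varphi(x),0\}.$$

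**Proof.** If $\varphi(x)>0$, convexity gives $\varphi\le0$ at the point $x+\frac{\varphi(x)}{\varphi(x)+\sigma}(\bar x-x)$. □

The next procedure is a form of Haugazeau's method [18]. It is needed only for nonsmooth constraints, and it applies to $q$ and $Q_n$ in the same way.

**Lemma 2.** *Let $b\in H_1$, $\varepsilon>0$ and $E_0=C_n$. Put $b_j=P_{E_j}b$, and stop if $c(b_j)\le\varepsilon\|b-b_j\|$. Otherwise, take $\xi^j\in\partial c(b_j)$ and set*
$$E_{j+1}=C_n\cap\{x:\langle b-b_j,x-b_j\rangle\le0\}\cap\{x:c(b_j)+\langle\xi^j,x-b_j\rangle\le0\}.$$
*Then $C\subseteq E_j\subseteq C_n$ for every $j$, and the procedure stops after finitely many steps.*

**Proof.** The inclusions follow by induction. They give
$$\|b-b_j\|^2+\|b_{j+1}-b_j\|^2\le\|b-b_{j+1}\|^2\le\operatorname{dist}^2(b,C).$$
If the procedure never stops, then $0<c(b_j)\le\|\xi^j\|\|b_{j+1}-b_j\|\to0$. But $b_1\ne b_0$, so $\|b-b_j\|\ge\|b_1-b_0\|>0$ for $j\ge1$. The stopping test is therefore eventually met, a contradiction. □

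The last lemma constructs a weighted Banach limit. It is in the spirit of the Pringsheim and Krein–Rutman theorems, which associate a positive real mode with a positive sequence or operator.

**Lemma 3.** *Let $\rho_n>0$ satisfy $\tau_0\rho_n\le\rho_{n+1}\le\tau\rho_n$, where $0<\tau_0\le\tau<1$. There are $\zeta\in(0,1)$ and a positive linear functional $\mathcal L$ on the real sequences $\alpha_n=O(\rho_n)$ such that*
$$\mathcal L(\rho_n)=1,\qquad \mathcal L(\alpha_{n+1})=\zeta\mathcal L(\alpha_n),\qquad \mathcal L(\alpha_n)=0\ \text{ if }\alpha_n=o(\rho_n).$$

**Proof.** Let $\zeta=\limsup\rho_n^{1/n}\in[\tau_0,\tau]$. For $j\ge1$, choose $m_j\ge j^2$ with $\rho_{m_j}\zeta^{-m_j}\ge\exp(-m_j/(2j))$. Put
$$\pi_{j,n}=\zeta^{-n}\exp(-|n-m_j|/j),\qquad Z_j=\sum_n\pi_{j,n}\rho_n,\qquad \mathcal L_j(\alpha_n)=Z_j^{-1}\sum_n\pi_{j,n}\alpha_n.$$
Then $\exp(-m_j/(2j))\le Z_j<\infty$, so $\pi_{j,n}/Z_j\to0$ for each fixed $n$. Hence $\mathcal L_j(\alpha_n)\to0$ when $\alpha_n=o(\rho_n)$. Since $\pi_{j,n-1}/\pi_{j,n}=\zeta\exp(\pm1/j)$,
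$$|\mathcal L_j(\alpha_{n+1})-\zeta\mathcal L_j(\alpha_n)|\le(\exp(1/j)-1)\sup_n\frac{|\alpha_n|}{\rho_n}+\frac{\pi_{j,0}|\alpha_0|}{Z_j}\to0.$$
Take $\mathcal L$ to be the limit of $\mathcal L_j$ along a free ultrafilter. □

For vectors $a_n=O(\rho_n)$ in a Hilbert space, define $\mathcal L(a_n)$ by $\langle\mathcal L(a_n),h\rangle=\mathcal L(\langle a_n,h\rangle)$. This extension commutes with bounded linear maps and obeys the same shift rule.

## 3. Weak Convergence Theorems

**Algorithm 1.** *Fix $\lambda>0$, $\nu\ge0$ and $\mu_n\ge0$. Take any $u_0,e_0\in H_1$ and $f_0\in H_2$. For $n\ge0$, compute*
$$\begin{cases}g_n=(I-P_{Q_n})Au_n,\qquad t_n=u_n-\mu_nA^*g_n,\\ y_n=t_n-\lambda e_n-\nu A^*f_n,\\ x_{n+1}=P_{\widehat C_n}(y_n+e_n),\qquad e_{n+1}=y_n+e_n-x_{n+1},\\ w_{n+1}=P_{\widehat Q_n}(Ay_n+f_n),\qquad f_{n+1}=Ay_n+f_n-w_{n+1},\\ u_{n+1}=t_n-\lambda e_{n+1}-\nu A^*f_{n+1}.\end{cases}$$
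*Here $\widehat C_n,\widehat Q_n$ are closed convex sets with $C\subseteq\widehat C_n\subseteq C_n$ and $Q\subseteq\widehat Q_n\subseteq Q_n$. The basic version takes $\widehat C_n=C_n$ and $\widehat Q_n=Q_n$.*

For $\nu=0$, the variable $f_n$ plays no role, and the basic version is Equation (1). We assume that
$$\kappa=\lambda+\nu\|A\|^2<\tfrac43,\qquad \bar\mu=\sup_n\mu_n<\frac2{\|A\|^2},\qquad \inf_n\mu_n>0\ \text{ if }\nu=0.\tag{3}$$
We write $a\lesssim b$ for $a\le\Gamma b$. The constant $\Gamma$ may change from line to line. It depends only on $\lambda,\nu,\|A\|,\bar\mu$ and, when $\nu=0$, on $\inf\mu_n$.

In $H_1\times H_2$, put
$$Bu=(\sqrt\lambda\,u,\sqrt\nu Au),\quad d_n=(\sqrt\lambda\,e_n,\sqrt\nu f_n),\quad z_n=(\sqrt\lambda\,x_n,\sqrt\nu\,w_n),\quad M=I-BB^*.$$
Then $\|B\|^2=\kappa$, and the algorithm gives
$$u_n-u_{n+1}=\mu_nA^*g_n+B^*d_{n+1},\qquad z_{n+1}=Bu_{n+1}+M(d_n-d_{n+1}).\tag{4}$$
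With $K=\sqrt\lambda\,C\times\sqrt\nu\,Q$, the projection inequality gives
$$\langle d_n,z-z_n\rangle\le0\qquad(z\in K,\ n\ge1).\tag{5}$$

**Theorem 1.** *Under Equation (3), $\{u_n\}$ converges weakly to a point of $\Phi$. If $\nu=0$, then also $\|e_n\|\to0$.*

**Proof.** Let $M_+,M_-$ be the positive and negative parts of $M$, and let $|M|=M_++M_-$. Write $\|d\|_T^2=\langle d,Td\rangle$ for a positive operator $T$. By the spectral theorem,
$$\|d\|_{M_-}^2\le\max\{0,1-1/\kappa\}\|B^*d\|^2.\tag{6}$$

Fix $u\in\Phi$. Since $\langle g_n,Au_n-Au\rangle\ge\|g_n\|^2$,
$$\|t_n-u\|^2\le\|u_n-u\|^2-\mu_n(2-\mu_n\|A\|^2)\|g_n\|^2.$$
Expanding $t_n-u=u_{n+1}-u+B^*d_{n+1}$ and using Equations (4) and (5), we get
$$\|t_n-u\|^2\ge\|u_{n+1}-u\|^2+\|B^*d_{n+1}\|^2+2\langle d_{n+1},M(d_{n+1}-d_n)\rangle.$$
The last term equals
$$\|d_{n+1}\|_{|M|}^2-\|d_n\|_{|M|}^2+\|d_{n+1}-d_n\|_{M_+}^2+\|d_{n+1}+d_n\|_{M_-}^2-4\|d_{n+1}\|_{M_-}^2.$$
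Put $\delta=\min\{1,4/\kappa-3\}>0$ and $s_n(u)=\|u_n-u\|^2+\|d_n\|_{|M|}^2$. With Equation (6), these relations yield
$$s_{n+1}(u)+D_n\le s_n(u),\tag{7}$$
where
$$D_n=\mu_n(2-\mu_n\|A\|^2)\|g_n\|^2+\delta\|B^*d_{n+1}\|^2+\|d_{n+1}-d_n\|_{M_+}^2+\|d_{n+1}+d_n\|_{M_-}^2.$$
Thus $\{u_n\}$ is bounded, $s_n(u)$ converges, and $D_n\to0$.

Next, we claim that
$$\Delta_n:=\|u_{n+1}-u_n\|+\|z_{n+1}-Bu_n\|+\|g_n\|\lesssim\sqrt{D_n}.\tag{8}$$
For the first two terms, use Equations (4) and (6) and the identity
$$M(d_n-d_{n+1})=M_+(d_n-d_{n+1})-M_-(d_n+d_{n+1})+2M_-d_{n+1}.$$
For the third, use $\|g_n\|\le\|Au_n-w_{n+1}\|$ if $\nu>0$, and $\inf\mu_n>0$ if $\nu=0$.

Because $x_{n+1}\in C_n$ and $Au_n-g_n\in Q_n$,
$$c(u_n)\le\|\xi_n\|\|x_{n+1}-u_n\|,\qquad q(Au_n)\le\|\eta_n\|\|g_n\|.\tag{9}$$
Both right-hand sides tend to zero. By weak lower semicontinuity, every weak cluster point of $\{u_n\}$ lies in $\Phi$. If $u,u'$ are two such points, then $s_n(u)-s_n(u')$ converges. Hence $\langle u_n,u-u'\rangle$ converges, which forces $u=u'$. Finally, if $\nu=0$, then $\lambda e_n=B^*d_n\to0$. □

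**Remark 1.** The step sizes in [1, Theorem 1] satisfy Equation (3) from some index on. Theorem 1 therefore contains that result and enlarges its range from $\lambda\le1$ to $\lambda<4/3$.

## 4. Strong Convergence Theorems

From now on, Slater's condition is assumed. Choose $R>0$ with
$$R^2\ge\|u_0-\bar u\|^2+\lambda\|e_0\|^2+\nu\|f_0\|^2.$$
Let $\mathcal B_1$ be the closed ball of center $\bar u$ and radius $R$. Let $\mathcal B_2$ be the closed ball of center $A\bar u$ and radius $\max\{1,\|A\|\}R$. By Equation (7), $u_n\in\mathcal B_1$ and $Au_n\in\mathcal B_2$.

Let $G\ge\sigma/R$ bound the subgradients of $c$ on $\mathcal B_1$ and of $q$ on $\mathcal B_2$. Put
$$r=\sigma/G,\qquad \chi=GR/\sigma\ge1,\qquad \rho_n^2=\operatorname{dist}^2(u_n,\Phi)+\|d_n\|_{|M|}^2.$$
We call $\chi$ the Slater condition number. The algorithm uses none of these quantities.

**Theorem 2.** *Under Equation (3) and Slater's condition, there are $u^*\in\Phi$ and $\tau\in(0,1)$, with $(1-\tau)^{-1}\lesssim\chi^2$, such that*
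$$\rho_{n+1}\le\tau\rho_n,\qquad \|u_n-u^*\|\le2\rho_n\le2R\tau^n.$$

**Proof.** Taking $u=P_\Phi u_n$ in Equation (7) gives $\rho_{n+1}^2+D_n\le\rho_n^2\le R^2$. Apply Lemma 1 to $\max\{c,q\circ A\}$ and use Equation (9) to obtain
$$\operatorname{dist}(u_n,\Phi)\lesssim\chi\Delta_n.\tag{10}$$

The balls of radius $r$ about $\bar u$ and $A\bar u$ lie in $C$ and $Q$, respectively. Let $\omega=\min\{\sqrt\lambda,\sqrt\nu\}$ if $\nu>0$, and $\omega=\sqrt\lambda$ otherwise. By Equation (2),
$$\omega r\|d_{n+1}\|\le\langle d_{n+1},z_{n+1}-B\bar u\rangle\le R\|B^*d_{n+1}\|+\Delta_n\|d_{n+1}\|.\tag{11}$$
If $\Delta_n\le\omega r/2$, this gives $\|d_{n+1}\|\lesssim\chi\sqrt{D_n}$. Equations (8) and (10) then give $\rho_{n+1}\lesssim\chi\sqrt{D_n}$. If $\Delta_n>\omega r/2$, the same bound follows from $\rho_{n+1}\le R\lesssim\chi\Delta_n$. Hence
$$\bigl(1+(\Gamma\chi^2)^{-1}\bigr)\rho_{n+1}^2\le\rho_n^2.$$
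For $k\ge n$, Equation (7) gives $\|u_k-P_\Phi u_n\|\le\rho_n$. So $\{u_n\}$ is Cauchy, and its limit $u^*\in\Phi$ satisfies $\|u_n-u^*\|\le2\rho_n$. □

## 5. Finite Convergence Theorems

We say that the algorithm *terminates* if, for some $n$, we have $u_k=u_n\in\Phi$ and $d_k=0$ for all $k\ge n$. In this section we assume
$$\nu>0,\qquad \kappa<1,\qquad \bar\mu\|A\|^2<1.\tag{12}$$
Then $M\succeq(1-\kappa)I$, and termination means that $\rho_n=0$ for some $n$. Put $z^*=Bu^*$.

**Lemma 4.** *Under Equation (12) and Slater's condition,*
$$\|u_n-u^*\|+\|d_n\|+\|z_{n+1}-z^*\|+\Delta_n\lesssim\rho_n,\tag{13}$$
$$\rho_n\lesssim\chi(\|d_n\|+\|d_{n+1}\|).\tag{14}$$

**Proof.** Equation (13) follows from Theorem 2, Equation (8) and $D_n\le\rho_n^2$. Since $w_{n+1}\in Q_n$,
$$\|g_n\|\le\|Au_n-w_{n+1}\|\le\bar\mu\|A\|^2\|g_n\|+\|AB^*d_n\|+\|f_n-f_{n+1}\|.$$
Thus $\|g_n\|\lesssim\|d_n\|+\|d_{n+1}\|$. By Equation (4), $\Delta_n$ obeys the same bound. Now apply Equation (10). □

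The next theorem requires the projections to be accurate to first order: for some $\varepsilon_n\to0$,
$$c(x_{n+1})\le\varepsilon_n(\|x_{n+1}-u_n\|+\|e_{n+1}\|),\qquad q(w_{n+1})\le\varepsilon_n(\|w_{n+1}-Au_n\|+\|f_{n+1}\|).\tag{15}$$

**Theorem 3.** *Assume Slater's condition and Equations (12) and (15). Suppose that $q$ is Gâteaux differentiable or that $\mu_n\to0$. Then Algorithm 1 terminates from every starting point.*

**Proof.** Suppose that $\rho_n>0$ for all $n$. Let $N_C$ and $N_Q$ be the normal cones of $C$ at $u^*$ and of $Q$ at $Au^*$. Then $N=N_C\times N_Q$ is the normal cone of $K$ at $z^*$.

We first record three estimates. By Equations (5) and (13) and $z_n\to z^*$,
$$\langle d_n,z-z^*\rangle\le\langle d_n,z_n-z^*\rangle=o(\rho_n)\qquad(z\in K).\tag{16}$$
By Lemma 1 and Equations (13) and (15),
$$\langle h,z_{n+1}-z^*\rangle\le\|h\|\operatorname{dist}(z_{n+1},K)=o(\rho_n)\qquad(h\in N).\tag{17}$$
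By the first inequality in Equation (11), for all large $n$,
$$\tfrac12\omega r\|d_n\|\le\langle d_n,z^*-B\bar u\rangle.\tag{18}$$
This last estimate lets us pass from weak limits to norms.

*Step 1: $\inf_n\rho_{n+1}/\rho_n>0$.* Otherwise, along a subsequence, $\rho_{n+1}/\rho_n\to0$ and $d_n/\rho_n\rightharpoonup d$. Equation (16) gives $d\in N$. Equations (4) and (13) give $(z_{n+1}-z^*)/\rho_n\rightharpoonup Md$. Taking $h=d$ in Equation (17), we find $\langle d,Md\rangle\le0$, so $d=0$.

Equation (18) now gives $\|d_n\|/\rho_n\to0$ along the subsequence. Also $\|d_{n+1}\|/\rho_n\to0$ there. This contradicts Equation (14).

*Step 2: passage to a single mode.* Lemma 3 now applies. Put $\gamma=1/\zeta-1>0$ and
$$U=\mathcal L(u_n-u^*),\qquad d=(\sqrt\lambda\,e,\sqrt\nu f)=\mathcal L(d_n),\qquad g=\zeta^{-1}\mathcal L(\mu_ng_n).$$
Equation (16) gives $d\in N$. Similarly, for $w\in Q$,
$$\langle g_n,w-Au^*\rangle\le\langle g_n,P_{Q_n}Au_n-Au^*\rangle=o(\rho_n),$$
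so $g\in N_Q$. Applying $\mathcal L$ to Equations (4) and (17), we obtain
$$\gamma U=A^*g+B^*d,\qquad \langle h,BU+\gamma Md\rangle\le0\quad(h\in N).\tag{19}$$

Moreover, $\langle g,f\rangle\ge0$. Indeed, if $\mu_n\to0$, then $g=0$. If $q$ is differentiable, Slater's condition implies that $N_Q$ is either $\{0\}$ or the ray generated by $\nabla q(Au^*)$, and both $f$ and $g$ lie in $N_Q$.

*Step 3: the mode vanishes.* Taking $h=d$ in Equation (19) gives
$$\langle B^*d,U\rangle\le-\gamma\langle d,Md\rangle\le0.\tag{20}$$
Hence $\langle B^*d,A^*g\rangle=\gamma\langle B^*d,U\rangle-\|B^*d\|^2\le0$. Taking $h=(0,g/\sqrt\nu)$ then gives
$$\langle A^*g,U\rangle\le-\gamma\langle g,f\rangle+\gamma\langle A^*g,B^*d\rangle\le0.$$
Adding this to Equation (20), we get $\gamma\|U\|^2\le-\gamma\langle d,Md\rangle$. Thus $d=0$.

By Equation (18), $\mathcal L(\|d_n\|)=0$. Equation (14) and the shift rule then give $\mathcal L(\rho_n)=0$, contradicting $\mathcal L(\rho_n)=1$. □

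**Corollary 1.** *Under Equation (12) and Slater's condition, Algorithm 1 terminates in each of the following cases.*

(i) *$c$ and $q$ are continuously Fréchet differentiable, and the basic version is used.*

(ii) *$\mu_n\to0$, for example $\mu_n\equiv0$, and $\widehat C_n,\widehat Q_n$ are produced by Lemma 2 from the points $y_n+e_n$ and $Ay_n+f_n$, with positive tolerances $\varepsilon_n\to0$. Either set may instead be taken equal to $C$ or $Q$, respectively. No smoothness is required.*

**Proof.** In case (ii), Equation (15) holds by construction. In case (i), convexity and $x_{n+1}\in C_n$ give
$$c(x_{n+1})\le\langle\nabla c(x_{n+1})-\nabla c(u_n),x_{n+1}-u_n\rangle.$$
Both $x_{n+1}$ and $u_n$ tend to $u^*$, so the first half of Equation (15) holds. The argument for $q$ is the same. □

Theorem 3 also applies in part to the unmodified method of [1].

**Corollary 2.** *Assume Slater's condition, and let $c$ be continuously Fréchet differentiable. Run Equation (1) with $0<\lambda<1$ and $0<\inf\mu_n\le\sup\mu_n<2/\|A\|^2$. If the limit satisfies $q(Au^*)<0$, then the iteration terminates.*

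**Proof.** By Theorem 2, eventually $g_n=0$. From then on, the iteration coincides with the basic version for $q\equiv-1$, $\mu_n\equiv0$, $f_n\equiv0$ and a small $\nu>0$. Apply Corollary 1(i). □

For Lipschitz gradients, a direct argument gives a bound. It shows that a suitable linear functional of $d_n$ can hardly decrease near the limit, whereas Theorem 2 forces it to decay.

**Theorem 4.** *Assume Equation (12) and Slater's condition. Let $c$ and $q$ be Fréchet differentiable, with $L$-Lipschitz gradients on $\mathcal B_1$ and $\mathcal B_2$. Then the basic version of Algorithm 1 terminates after at most*
$$\Gamma\chi^2\log\Lambda\quad\text{iterations},\qquad\Lambda=2+\chi+LR/G,$$
*where $\Gamma$ depends only on $\lambda,\nu,\|A\|$ and $\bar\mu$.*

**Proof.** Let $p\ge10$ be a constant, chosen sufficiently large in terms of $\lambda,\nu,\|A\|,\bar\mu$. Implied constants in this proof do not depend on $p$. Put
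$$\epsilon=\Lambda^{-p},\qquad\theta=\Lambda^2\epsilon,\qquad\ell=\lceil(1-\tau)^{-1}\log(1/\epsilon)\rceil.$$
Then $\tau^\ell\le\epsilon$ and $\ell\lesssim p\chi^2\log\Lambda$. We suppose that $\rho_{3\ell+4}>0$ and derive a contradiction.

*Step 1: choice of a window.* Say that constraint 1 is used at step $k$ if $e_{k+1}\ne0$. Say that constraint 2 is used if $f_{k+1}\ne0$ or $g_k\ne0$. Let $J_n\subseteq\{1,2\}$ be the set of constraints used at some step $k\ge n$.

The sets $J_n$ are nonincreasing. Also $J_{3\ell+3}\ne\emptyset$, since otherwise $\rho_{3\ell+4}=0$. Hence there is $m\in\{\ell+1,2\ell+2\}$ with
$$J_m=J_{m+\ell+1}=:J\ne\emptyset.$$
Put $\rho=\rho_{m+1}>0$. Then $\rho_k\le\epsilon R$ for $k\ge m$, and $\rho_k\le\epsilon\rho$ for $k\ge m+\ell+1$.

*Step 2: freezing the normals.* If $1\in J$, then $x_{k+1}$ lies on the boundary of $C_k$ for some $k\ge m+\ell+1$. Thus $c(u_k)\ge-G\|x_{k+1}-u_k\|$, and Equation (13) gives
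$$-c(u^*)\lesssim G\epsilon\rho\le\epsilon\chi\sigma.$$
For large $p$, it follows that $\langle\nabla c(u^*),u^*-\bar u\rangle\ge c(u^*)+\sigma\ge\sigma/2$. Hence $\|\nabla c(u^*)\|\ge G/(2\chi)$.

If $2\in J$, the same argument applies, noting that $g_k\ne0$ implies $q(Au_k)>0$. It gives $-q(Au^*)\lesssim G\epsilon\rho$ and $\|A^*\nabla q(Au^*)\|\ge G/(2\chi)$.

For $i\in J$, let $h_i$ be the unit vector along $(\nabla c(u^*),0)$ if $i=1$, and along $(0,\nabla q(Au^*))$ if $i=2$. Put $v_i=B^*h_i$, so that $\chi^{-1}\lesssim\|v_i\|\le1$.

For $k\ge m$, the unit normals of the half-spaces used at step $k$ differ from these limiting directions by $O(\chi L\rho_k/G)=O(\theta)$. Therefore
$$d_{k+1}=\sum_{i\in J}\alpha_{i,k+1}h_i+O(\theta\|d_{k+1}\|),\qquad u_k-u_{k+1}=\sum_{i\in J}\alpha'_{i,k}v_i+O(\theta\rho_k).\tag{21}$$
Here $\alpha_{i,k+1}$ is the norm of the $i$th component of $d_{k+1}$, and $\alpha'_{i,k}\ge0$.

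Convexity and $x_{k+1}\in C_k$ give
$$\langle\nabla c(u^*),x_{k+1}-u^*\rangle\le-c(u^*)+L\|u_k-u^*\|\|x_{k+1}-u_k\|,$$
and likewise for $q$. Dividing by the gradient norms, we obtain
$$\langle h_i,z_{k+1}-z^*\rangle\lesssim\theta\rho\qquad(i\in J,\ k\ge m+1).\tag{22}$$

*Step 3: a test vector.* There is $h=\sum_{i\in J}\beta_ih_i$ with
$$0\le\beta_i\lesssim\chi,\qquad\langle B^*h,v_i\rangle\ge0,\qquad\langle Mh,h_i\rangle\ge1-\kappa\qquad(i\in J).\tag{23}$$
To see this, let $S=(\langle v_i,v_j\rangle)_{i,j\in J}$, so that $0\preceq S\preceq\kappa I$. The two inner products in Equation (23) are $(S\beta)_i$ and $((I-S)\beta)_i$. If all entries of $S$ are nonnegative, take $\beta=\sum_{j\ge0}S^j\mathbf1$, where $\mathbf 1$ is the vector of ones. Otherwise $\langle v_1,v_2\rangle<0$, and $\beta_i=1/\|v_i\|$ works by the Cauchy–Schwarz inequality.

*Step 4: conclusion.* Let $k\ge m+1$. Summing the second relation in Equation (21) and using $\sum_{j>k}\rho_j\lesssim\chi^2\rho$, we get
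$$\langle B^*h,u_{k+1}-u^*\rangle\ge-\Gamma\chi^3\theta\rho.$$
Put $\psi_k=\langle Mh,d_k\rangle$. By Equations (4) and (22),
$$\psi_k-\psi_{k+1}=\langle h,z_{k+1}-z^*\rangle-\langle B^*h,u_{k+1}-u^*\rangle\lesssim\chi^3\theta\rho.$$
For $n\in\{m+1,m+2\}$, we have $\psi_{n+\ell}\lesssim\chi\epsilon\rho$, and hence $\psi_n\lesssim\ell\chi^3\theta\rho$.

On the other hand, Equations (21) and (23) give $\psi_n\ge(1-\kappa-\Gamma\chi\theta)\|d_n\|$. For large $p$, Equation (14) therefore yields
$$\rho\lesssim\chi(\|d_{m+1}\|+\|d_{m+2}\|)\lesssim\ell\chi^4\theta\rho\lesssim p\Lambda^{9-p}\rho.$$
Since $\Lambda\ge3$, this is impossible for sufficiently large $p$. □

**Remark 2.** We obtain no iteration bound in the setting of Corollary 1(ii). We also do not know whether Theorem 3 holds for nonsmooth $q$ when $\mu_n$ stays bounded away from zero.

## 6. Examples

All examples use the basic version of Algorithm 1.

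**Example 1** (The second dual variable is needed). Let $H_1=H_2=\mathbb R^2$, $A=\operatorname{diag}(1,1/2)$, $c\equiv-1$, and let $q(w)$ be the second coordinate of $w$. Slater's condition holds. Start with a positive second coordinate. Each step of Equation (1) multiplies that coordinate by $1-\mu_n/4\ge1/2$, for every $\lambda$ and all $\mu_n\le2$. So no iterate is feasible. In contrast, Algorithm 1 terminates for every $\nu>0$ for which Equation (12) holds.

**Example 2** (The bound $\bar\mu\|A\|^2<1$ is sharp). On $\mathbb R$, let $A=1$, $c\equiv-1$, $q(w)=w^2-1$, $\mu_n\equiv1$, $e_0=f_0=0$ and $u_0>1$. Then $d_n=0$ and $u_{n+1}=(u_n+1/u_n)/2>1$ for all $n$.

For the remaining examples, take $A=I$, $c=q$, $e_0=f_0$ and $\mu_n\equiv0$. If $\nu=0$, take instead $q\equiv-1$ and any admissible $\mu_n$. In both cases the algorithm reduces to
$$e_{n+1}=(I-P_{C_n})(u_n+(1-\kappa)e_n),\qquad u_{n+1}=u_n-\kappa e_{n+1}.$$

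**Example 3** (The thresholds $4/3$ and $1$ are sharp). For $\kappa>1$, let $\zeta$ solve $\zeta^2+2(\kappa-1)\zeta-(\kappa-1)=0$. On $\mathbb R$, put
$$e_n=\zeta^n,\qquad u_n=\frac{\kappa\zeta^{n+1}}{1-\zeta}.$$
Then $u_n+(1-\kappa)e_n=e_{n+1}$ and $u_{n+1}=u_n-\kappa e_{n+1}$.

If $\kappa\ge4/3$, one root satisfies $\zeta\le-1$. This gives a nonconvergent orbit for $c(x)=|x|$. For every $\kappa>1$, the other root lies in $(0,1)$. This gives an orbit for $c(x)=x$ that is never feasible. For $\kappa=1$, the choice $c(x)=x^2-1$ and $u_0>1$ reproduces the sequence of Example 2.

**Example 4** (Slater's condition cannot be omitted). Let $c(x)=x^2$ and $\kappa=8/9$. Then $e_n=3^{-n}$ and $u_n=\frac49\,3^{-n}$ form an orbit that never reaches $\Phi=\{0\}$.

**Example 5** (Equation (15) cannot be omitted). On $\mathbb R^2$, let $c(x)$ be the larger coordinate of $x$. Take $0<\kappa<1$, $u_0=(1,\sqrt{1-\kappa})$ and $e_0=0$. Slater's condition holds. Consecutive half-spaces have orthogonal normals, so the previous dual variable has no effect. Each step multiplies the larger coordinate by $1-\kappa$, and no iterate is feasible. For $\nu>0$, the refinement in Corollary 1(ii) restores termination.

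## References

1. Wang, X.; Zhao, J.; Hou, D. Modified relaxed CQ iterative algorithms for the split feasibility problem. *Mathematics* **2019**, *7*, 119.
2. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
3. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
4. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
5. Xu, H.K. Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Probl.* **2010**, *26*, 105018.
6. Wang, J.; Hu, Y.; Li, C.; Yao, J.C. Linear convergence of CQ algorithms and applications in gene regulatory network inference. *Inverse Probl.* **2017**, *33*, 055017.
7. Fukushima, M. A finitely convergent algorithm for convex inequalities. *IEEE Trans. Autom. Control* **1982**, *27*, 1126–1127.
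8. Kolobov, V.I.; Reich, S.; Zalas, R. Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471.
9. Guigues, V.; Behling, R.; Henarejos, A.W. Relaxed centralized circumcentered-reflection methods for convex feasibility: Convergence and finite termination. arXiv:2610.13713.
10. Bauschke, H.H.; Tung, T.T. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265.
11. Spingarn, J.E. A primal-dual projection method for solving systems of linear inequalities. *Linear Algebra Appl.* **1985**, *65*, 45–62.
12. Bauschke, H.H.; Dao, M.N.; Noll, D.; Phan, H.M. On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces. *J. Glob. Optim.* **2016**, *65*, 329–349.
13. Bauschke, H.H.; Dao, M.N. On the finite convergence of the Douglas–Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. arXiv:1604.04657.
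14. Liu, T.; Lu, H.; Ge, D. On finite identification in PDHG for linear programming. arXiv:2612.41255.
15. Chen, P.; Huang, J.; Zhang, X. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Probl.* **2013**, *29*, 025011.
16. Li, Z.; Yan, M. New convergence analysis of a primal-dual algorithm with large stepsizes. arXiv:1711.06785.
17. Robinson, S.M. An application of error bounds for convex programming in a linear space. *SIAM J. Control* **1975**, *13*, 271–273.
18. Haugazeau, Y. *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*. Thesis, Université de Paris, 1968.
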